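# Bidirectional Model Rollouts with Minimax Optimal Return Discrepancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based reinforcement learning judges a policy by simulated rollouts, so its guarantees rest on the gap between simulated and real returns. For rollouts that use a forward and a backward model, the known bounds on this gap are linear in the model error. In this paper, we use the backward rollout to weight a correction to the forward rollout, and prove that the two model errors then multiply. For example, let $k=k_1+k_2$ be the rollout length, let the policy log-ratio be at most $\delta\le 1/k$ in absolute value, and let both models have root-mean-square error at most $\epsilon_m$. The term $\max(k_1,k_2)\epsilon_m$ in the bound of Lai et al. (2020) is then replaced by $4k^3\delta\epsilon_m^2$. We also determine, up to constant factors, the smallest discrepancy that any estimator can guarantee from replayed transitions. It follows that two models can attain a power of the model error that neither attains alone.

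## 1. Introduction

A learned dynamics model lets an agent evaluate a new policy without running it in the environment. However, prediction errors accumulate along a simulated trajectory. The return discrepancy, which is the difference between the real return $\eta[\pi]$ and its simulated counterpart, measures the damage.

Janner et al. (2019) limited the accumulation by branching short rollouts from real states. In Bidirectional Model-based Policy Optimization (BMPO), Lai et al. (2020) take $k_1$ steps backward and $k_2$ steps forward from each such state. With policy shift $\epsilon_\pi$ and model error $\epsilon_m$, their main theorem reads

$$
|\eta[\pi]-\eta^{\rm branch}[\pi]|\le 2r_{\max}\Big[\frac{\gamma^{k_1+k_2+1}\epsilon_\pi}{(1-\gamma)^2}+\frac{\gamma^{k_1+k_2}\epsilon_\pi}{1-\gamma}+\frac{\max(k_1,k_2)\,\epsilon_m}{1-\gamma}\Big].\tag{1}
$$

This saves at most a factor of two over the forward bound, and a comparison of upper bounds does not show that a second model is needed. The proof also takes the backward policy to be exact and the branching state to have the on-policy distribution, whereas a replay buffer supplies states of an older policy.

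In this paper, we give the two models different roles. Forward rollouts from a real successor state and from a predicted one measure the mistake of the forward model on a replayed transition. A backward rollout estimates how much that transition matters to the current policy. Intuitively, a wrong weight is harmless where there is no mistake to correct, so the remaining error should be a product.

We prove such a product bound for off-policy branching states and an inexact backward policy (Theorem 5.1). We then find the minimax discrepancy as a function of the horizon, the two model errors and the policy shift (Theorem 5.2). For Gaussian policies and uniformly accurate models, it is of strictly higher order than $\epsilon_m$, while every single-model method loses $\Omega(\epsilon_m)$. Our guarantee concerns a corrected return, and its gain needs more information than the two numbers $\epsilon_\pi$ and $\epsilon_m$. We show that some such information is necessary.

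## 2. Related Work

The branched rollout analysis of Janner et al. (2019) was revisited by Fan and Ramadge (2021) and Hiraoka et al. (2021). Lobel and Parr (2024) proved a tight simulation lemma. Their two-state example shows that uncorrected rollouts have first-order error even without policy shift. For bidirectional models, Pan and Lin (2022) pointed out that the backward policy error cannot be dropped. Hu et al. (2026) bound the rollout error by the larger of the two accumulated errors, assuming uniformly accurate models. All these bounds are of first order in the model error.

Our correction applies doubly robust estimation (Jiang and Li, 2016) with truncated weights (see Mehrabi and Wager, 2024). The backward recursion for occupancy ratios appears in Hallak and Mannor (2017), Liu et al. (2018), and van der Laan and Kallus (2026). We describe policy shift by a dominating pair of distributions, an idea from differential privacy (Kairouz et al., 2015; Dong et al., 2022).

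Our notion of optimality follows the structure-agnostic framework of Balakrishnan et al. (2023) and Jin and Syrgkanis (2024), who obtained product lower bounds for static functionals. Hiding random signs in many cells is a standard technique in that literature (Robins et al., 2009).

The closest guarantees are those of Tang et al. (2020) and Kallus and Uehara (2022), where the bias is a product of a value error and an occupancy ratio error. This paper differs in two respects: (1) it assumes only one-step accuracy of the dynamics models and needs no coverage condition; (2) it finds the optimal propagation of these one-step errors over the horizon, with a matching lower bound for every dominating pair.

## 3. Preliminaries

### 3.1 Reinforcement Learning

Consider an MDP with standard Borel spaces $\mathcal S,\mathcal A$, dynamics $p$, initial law $\rho_0$, discount $\gamma\in(0,1)$ and known reward $|r|\le r_{\max}$. Put
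$$H=\frac1{1-\gamma},\qquad H_k=\sum_{i<k}\gamma^i\le\min(k,H).$$
The current policy $\pi$ and the data-collecting policy $\pi_D$ have state transition kernels $T_\pi,T_D$ and discounted occupancies
$$d^\pi=(1-\gamma)\rho_0+\gamma d^\pi T_\pi,\qquad d=(1-\gamma)\rho_0+\gamma dT_D .$$
We write $\xi f=\int f\,{\rm d}\xi$ and $D_{TV}=\frac12\|\cdot\|_1$. With $r_\pi(s)=\mathbb E_{a\sim\pi}r(s,a)$, the return is $\eta[\pi]=H\,d^\pi r_\pi$.

The replay buffer supplies independent initial states and independent transitions $(s,a,s')$ with law $\mathcal D=d\otimes\pi_D\otimes p$. Both policies are known. Let $\varrho(s,a)$ be the density, with respect to $\pi_D(\cdot|s)$, of the absolutely continuous part of $\pi(\cdot|s)$.

### 3.2 Bidirectional Models

The true backward kernel $q(\cdot|s')$ returns a preceding pair $(s,a)$, or a symbol $\bot$ marking the start of the episode. It is defined by
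$$
d({\rm d}s')\,q({\rm d}s,{\rm d}a|s')=\gamma\,\mathcal D({\rm d}s,{\rm d}a,{\rm d}s'),\qquad d({\rm d}s')\,q(\bot|s')=(1-\gamma)\rho_0({\rm d}s').\tag{2}
$$
Let $\hat p$ and $\hat q$ be fixed learned kernels. Here $\hat q$ combines the backward policy and the backward model, so its error includes the errors of both. Define
$$e_f(s,a)=D_{TV}\big(p(\cdot|s,a),\hat p(\cdot|s,a)\big),\qquad e_b(s')=D_{TV}\big(q(\cdot|s'),\hat q(\cdot|s')\big).$$

**Assumption 1.** For some $0<\epsilon_f\le\bar\epsilon\le1$ and $0<\epsilon_b\le1$, the mean of $e_f$ is at most $\epsilon_f$ under both $d\otimes\pi_D$ and $d^\pi\otimes\pi$. Moreover, $e_f\le\bar\epsilon$ everywhere and $\mathbb E_d\,e_b\le\epsilon_b$.

The choice $\bar\epsilon=1$ is always allowed and leaves only mean errors, as in (1).

### 3.3 Policy Shift

Fix two probability measures $\mu,\nu$ on a standard Borel space, and put $\epsilon_\pi=D_{TV}(\mu,\nu)$.

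**Assumption 2.** For some kernel $K$ and all $s$,
$$\pi_D(\cdot|s)=\int K(\cdot|s,x)\,\mu({\rm d}x),\qquad \pi(\cdot|s)=\int K(\cdot|s,x)\,\nu({\rm d}x).$$

This implies $\sup_sD_{TV}(\pi_D,\pi)\le\epsilon_\pi$. It covers the following cases (Appendix A.2).

- *Total variation shift.* The policy hypothesis of (1) is exactly the case $\mu=(1-\epsilon_\pi,\epsilon_\pi,0)$, $\nu=(1-\epsilon_\pi,0,\epsilon_\pi)$.
- *Bounded ratio.* If $e^{-\delta}\pi_D\le\pi\le e^\delta\pi_D$, take $\mu\propto(e^\delta,1)$ and $\nu\propto(1,e^\delta)$.
- *Gaussian shift.* If at each state the policies are Gaussian with equal covariance and means within Mahalanobis distance $\delta$, take $\mu=\mathcal N(0,1)$ and $\nu=\mathcal N(\delta,1)$.

For probability measures $P,Q$, identified with their densities, let
$$h_{P,Q}(M)=\int\big(|Q-P|-MP\big)_+ .$$
This is the error caused by clipping the likelihood ratio to $[1-M,1+M]$.

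Let $L\ge1$ be geometric, with $\Pr(L\ge t)=\gamma^{t-1}$. For $1\le k\le\infty$, let $\mu_k$ and $\nu_k$ be the laws of a sequence of $\min(L,k)$ independent draws from $\mu$ and $\nu$. Set $h_k=h_{\mu_k,\nu_k}$, and define the *shift modulus*
$$\Lambda_k(u)=\inf_{M\ge0}\{Mu+h_k(M)\},\qquad \Lambda=\Lambda_\infty.\tag{3}$$
The infimum is attained for $u>0$, since $h_k$ is continuous and nonnegative.

## 4. Corrected Rollout Framework

Fix a total rollout length $k\ge1$. Let $\hat T_\pi$ be the state kernel of $\pi$ in the forward model, and put $f_i=\hat T_\pi^{\,i}r_\pi$. For a law $\xi$ of branching states, define
$$F(\xi)=\sum_{i<k}\gamma^i\rho_0f_i+H\gamma^k\xi f_k,\qquad \eta^{\rm for}[\pi]=F(d).$$
This is the forward branched return, in which up to $k$ steps before each reward are simulated. Algorithm 1 corrects it with bidirectional rollouts.

> **Algorithm 1. Bidirectional correction with clipping level $M$**
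>
> 1. Draw $k_1$ uniformly from $\{0,\dots,k-1\}$ and set $k_2=k-k_1$. Draw $(s,a,s')\sim\mathcal D$.
> 2. Roll backward from $s$ with $k_1$ calls to $\hat q$, stopping early at $\bot$.
> 3. Multiply $\varrho$ over $(s,a)$ and all generated pairs. Clip the product to $[1-M,1+M]$ and call the result $w$.
> 4. Draw $\hat s'\sim\hat p(\cdot|s,a)$. From each of $s'$ and $\hat s'$, run $\pi$ in $\hat p$ for $k_2-1$ steps. Let $R$ and $\hat R$ be the values of $r_\pi$ at the two final states.
> 5. Output $C=kH\gamma^{k_2}w\,(R-\hat R)$.

The corrected return is $\eta^{\rm bi}[\pi]=\eta^{\rm for}[\pi]+\mathbb E\,C$. Each correction uses one real transition and fewer than $2k$ model calls.

## 5. Theoretical Analysis

We first bound the discrepancy of $\eta^{\rm bi}$ and then compare it with the best possible. All proofs are in the appendix.

### 5.1 Return Discrepancy

Let $G(s',{\rm d}s)=q({\rm d}s\times\mathcal A|s')$ be the substochastic backward state kernel. The backward error accumulated over the past of a state is
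$$b=\min\Big\{1,\sum_{i<k}G^ie_b\Big\}.$$
The following lemma shows that $b$ enters only through its product with the forward error.

**Lemma 5.1** (Corrected Rollout Returns Bound). *Under Assumption 2, for every $M\ge0$,*
$$|\eta[\pi]-\eta^{\rm bi}[\pi]|\le2r_{\max}\Big[\gamma^{k+1}H^2\epsilon_\pi+HH_k\big(\|e_f\|_\infty h_k(M)+2M\,\mathbb E_{d\otimes\pi_D}[e_f\,b]\big)\Big].$$

*Proof.* See Appendix A.1. ∎

**Theorem 5.1** (Product Return Discrepancy Bound). *Under Assumptions 1 and 2, let $u_k=\min\{H_k\epsilon_b,\epsilon_f/\bar\epsilon\}$ and let $M$ attain $\Lambda_k(2u_k)$. Then, with $k=k_1+k_2$,*
$$
|\eta[\pi]-\eta^{\rm bi}[\pi]|\le2r_{\max}\Big[\frac{\gamma^{k_1+k_2+1}\epsilon_\pi}{(1-\gamma)^2}+\frac{H_k\,\bar\epsilon\,\Lambda_k(2u_k)}{1-\gamma}\Big].\tag{4}
$$

*Proof.* See Appendix A.1. ∎

The first terms of (1) and (4) agree, and the second term of (1) is absent from (4). To compare the model terms, take $\epsilon_f=\epsilon_b=\epsilon_m$ and $\ell=\log(e/\epsilon_m)$. The quantity $\max(k_1,k_2)\epsilon_m\ge k\epsilon_m/2$ is then replaced as follows (Appendix A.2).

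| Policy shift | Mean errors only ($\bar\epsilon=1$) | Uniform forward error ($\bar\epsilon=\epsilon_m$) |
|---|---|---|
| Total variation | no gain (Section 5.2) | $2k^2\epsilon_\pi\epsilon_m$ |
| Bounded ratio, $k\delta\le1$ | $4k^2\delta\,\epsilon_m$ | $4k^3\delta\,\epsilon_m^2$ |
| Gaussian, $k\delta^2\ell\le1$ | $16k^{3/2}\delta\sqrt\ell\,\epsilon_m$ | $16k^{5/2}\delta\sqrt\ell\,\epsilon_m^2$ |

The entry $4k^3\delta\epsilon_m^2$ also holds without uniform accuracy, provided $e_f$ and $e_b$ have root mean square at most $\epsilon_m$ on the buffer. By Pinsker's inequality, it suffices that both kernels have excess population log-loss at most $2\epsilon_m^2$.

### 5.2 Optimality

Fix $\gamma,r_{\max},\mu,\nu,\epsilon_f,\bar\epsilon,\epsilon_b$. An *instance* is an MDP with policies and models satisfying Assumptions 1 and 2. An estimator knows these parameters, the spaces, $r$, both policies and both learned kernels. It also receives $n$ initial states and $n$ buffer transitions. The minimax discrepancy is
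$$\mathcal R=\inf_{n}\ \inf_{\hat\eta}\ \sup_{\text{instances}}\mathbb E\,|\hat\eta-\eta[\pi]|.$$
This is the best accuracy available with a sample size independent of the state space. Computation and model calls are unrestricted.

**Theorem 5.2** (Minimax Return Discrepancy). *Let*
$$\phi=\min\{1,H\bar\epsilon\},\qquad u=\min\{1,H\epsilon_b,H\epsilon_f/\phi\},\qquad\Psi=\min\{H\epsilon_f,\ \phi\Lambda(u)\}.$$
*For every pair $(\mu,\nu)$ and all parameter values,*
$$\frac{\gamma^2}{48}\,r_{\max}H\Psi\ \le\ \mathcal R\ \le\ 4\,r_{\max}H\Psi .$$

*Proof.* See Appendix A.3. ∎

Take $\gamma\ge1/2$, so that the constants are universal. If $\bar\epsilon=\epsilon_f$ and both model errors are at most $1-\gamma$, the theorem gives
$$\mathcal R\asymp\frac{r_{\max}\,\epsilon_f}{(1-\gamma)^2}\ \Lambda\Big(\frac{\epsilon_b}{1-\gamma}\Big).\tag{5}$$
Bound (4) attains this rate for large $k$. We can now read off the best power of the model error. If $\nu\ll\mu$, put
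$$m^*=\sup\{m\ge1:\ \gamma\,\mathbb E_\mu({\rm d}\nu/{\rm d}\mu)^m<1\},$$
and otherwise put $m^*=1$.

**Corollary 5.1** (Advantage of Two Models). *Fix $\gamma$, $r_{\max}>0$ and $\mu\ne\nu$, and let $\bar\epsilon=\epsilon_f=\epsilon_b=\epsilon_m\to0$. Then*
$$\sup\{\alpha:\ \mathcal R=O(\epsilon_m^\alpha)\}=2-1/m^*.$$
*Every estimator that ignores $\hat p$ or ignores $\hat q$ has worst-case error $\Omega(\epsilon_m)$.*

*Proof.* See Appendix A.4. ∎

For Gaussian shift, $m^*=\frac12+\sqrt{\frac14+2\delta^{-2}\log(1/\gamma)}$, which exceeds $1$ for every $\delta>0$. At $\gamma=0.99$ and $\delta=0.01$, the exponent is about $1.93$.

In contrast, suppose only mean errors and total variation shift are controlled. Then $\Psi\asymp\min\{1,H\epsilon_f,H\epsilon_\pi\}$ regardless of $\epsilon_b$ (Appendix A.2), so the backward model cannot improve the rate. In this setting even the constants of (1) cannot be attained from the buffer.

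**Proposition 5.1** (Limit of Mean Error Assumptions). *For total variation shift with $\bar\epsilon=1$ and $\epsilon_\pi=\epsilon_f=\epsilon_b=\epsilon\le1/2$,*
$$\mathcal R\ge\frac{2r_{\max}\gamma^2\epsilon}{(1-\gamma)(1-\gamma+2\gamma\epsilon)}.$$

*Proof.* See Appendix A.5. ∎

At $\gamma=0.99$ and $\epsilon=10^{-4}$, this exceeds $1.92\,r_{\max}$. The right side of (1) with $k_1=k_2=35$ is below $1.70\,r_{\max}$. Hence no estimator satisfies (1) under Assumption 1 and total variation shift alone.

## 6. Conclusion

We have shown that bidirectional rollouts can be scored so that the two model errors multiply, and we have determined the minimax return discrepancy. The method requires the action probabilities of $\pi_D$. The lower bounds concern independent transitions and sample access to $\rho_0$; stored episodes would make the real past available in place of a backward model. Optimality at each fixed rollout length and an empirical study of the correction remain open.

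## A. Performance Guarantees

### A.1 Proofs of Lemma 5.1 and Theorem 5.1

**A telescoping identity.** For a state law $\xi$, put $\xi_0=\xi$ and $\xi_{j+1}=(1-\gamma)\rho_0+\gamma\xi_jT_\pi$. For $j<k$, let
$$g_j(s,a)=\big(p(\cdot|s,a)-\hat p(\cdot|s,a)\big)f_{k-j-1},\qquad\text{so that }|g_j|\le2r_{\max}e_f.$$
The numbers $A_j=\sum_{i<k-j}\gamma^i\rho_0f_i+H\gamma^{k-j}\xi_jf_{k-j}$ satisfy $A_0=F(\xi)$ and $A_k=H\xi_kr_\pi$. Since $H(1-\gamma)=1$, the terms in $\rho_0$ cancel in their differences:
$$A_{j+1}-A_j=H\gamma^{k-j}\xi_j(T_\pi-\hat T_\pi)f_{k-j-1}.$$
Summing over $j$ gives
$$H\xi_kr_\pi-F(\xi)=H\sum_{j<k}\gamma^{k-j}\,\mathbb E_{\xi_j\otimes\pi}\,g_j.\tag{6}$$

**Policy term.** Let $d_j$ be the iterates starting from $\xi=d$, and put $\eta_j=Hd_jr_\pi$. The identity
$$d-d^\pi=\gamma d(T_D-T_\pi)+\gamma(d-d^\pi)T_\pi$$
gives $\|d-d^\pi\|_1\le2\gamma H\epsilon_\pi$. The iteration is a $\gamma$-contraction with fixed point $d^\pi$. Therefore
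$$|\eta[\pi]-\eta_j|\le2r_{\max}\gamma^{j+1}H^2\epsilon_\pi.\tag{7}$$

**Model term.** Let $\hat w_j(s,a)$ be the mean of $w$ in Algorithm 1 given $(s,a)$ and $k_1=j$. The backward and forward rollouts are independent given $(s,a)$ and $k_1$, so
$$\mathbb E\,C=H\sum_{j<k}\gamma^{k-j}\,\mathbb E_{d\otimes\pi_D}[\hat w_jg_j].\tag{8}$$
Define $w_j$ in the same way with $q$ in place of $\hat q$. By Lemma B.2,
$$\big|\mathbb E_{d_j\otimes\pi}\,g_j-\mathbb E_{d\otimes\pi_D}[w_jg_j]\big|\le\|g_j\|_\infty h_k(M).$$
The same lemma gives $|w_j-\hat w_j|\le2Mb$, because $w$ lies in an interval of length $2M$. Subtract (8) from (6) with $\xi=d$, and use $\sum_{j<k}\gamma^{k-j}\le H_k$. This yields
$$|\eta_k-\eta^{\rm bi}[\pi]|\le2r_{\max}HH_k\big(\|e_f\|_\infty h_k(M)+2M\,\mathbb E_{d\otimes\pi_D}[e_fb]\big).$$
Together with (7), this proves Lemma 5.1.

By (2), $dG=\gamma d$, so $\mathbb E_d\,b\le H_k\epsilon_b$. Since also $b\le1$,
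$$\mathbb E_{d\otimes\pi_D}[e_fb]\le\min\{\bar\epsilon H_k\epsilon_b,\epsilon_f\}=\bar\epsilon u_k.$$
The choice of $M$ now gives Theorem 5.1. ∎

We also record the forward bound, which is essentially that of Janner et al. (2019). Apply (6) with $\xi=d^\pi$, and use $|F(d)-F(d^\pi)|\le r_{\max}H\gamma^k\|d-d^\pi\|_1$. This gives
$$|\eta[\pi]-\eta^{\rm for}[\pi]|\le2r_{\max}\big[\gamma^{k+1}H^2\epsilon_\pi+HH_k\epsilon_f\big].\tag{9}$$

### A.2 The Three Policy Classes

**Total variation.** Let $0<\epsilon_\pi<1$, and let $K_0$ be $\pi\wedge\pi_D$ normalized to mass one. Assumption 2 holds with the three kernels
$$K_0,\qquad\frac{\pi_D-(1-\epsilon_\pi)K_0}{\epsilon_\pi},\qquad\frac{\pi-(1-\epsilon_\pi)K_0}{\epsilon_\pi}.$$
Lemma B.1 gives $\Lambda_k\le2k\epsilon_\pi$. Moreover, $\mu_\infty$ and $\nu_\infty$ differ only in mutually singular parts, each of mass
$$x=1-\mathbb E(1-\epsilon_\pi)^L=\frac{\epsilon_\pi}{1-\gamma+\gamma\epsilon_\pi}\asymp\min\{1,H\epsilon_\pi\}.$$
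The part belonging to $\nu_\infty$ lies on a $\mu_\infty$-null set. Hence $x\le\Lambda(u)\le2x$ for every $u$.

**Bounded ratio.** Use the kernels $(e^\delta\pi_D-\pi)/(e^\delta-1)$ and $(e^\delta\pi-\pi_D)/(e^\delta-1)$. Since $h_k(e^{k\delta}-1)=0$, we have $\Lambda_k(u)\le2k\delta u$ when $k\delta\le1$.

For root-mean-square errors, Jensen's inequality and $dG=\gamma d$ show that $G$ is a contraction on $L^2(d)$. Thus $\|b\|_{L^2(d)}\le k\epsilon_m$, and Cauchy–Schwarz gives $\mathbb E[e_fb]\le k\epsilon_m^2$. Lemma 5.1 with $M=e^{k\delta}-1$ then gives the model term $4k^3\delta\epsilon_m^2$.

**Gaussian.** Let the means be $a_D,a_\pi$ and the covariance be $\Sigma$. Put $v=\Sigma^{-1/2}(a_\pi-a_D)/\delta$, so that $\|v\|_2\le1$. The kernel $K$ outputs $a_D+\Sigma^{1/2}(xv+\zeta)$ with $\zeta\sim\mathcal N(0,I-vv^\top)$.

Nelson's (1973) theorem states that, for $m\ge2$, the Gaussian noise operator with correlation $(m-1)^{-1/2}$ is a contraction from $L^2$ to $L^m$. Write $Z_c=e^{cX-c^2/2}$ with $X$ standard normal. The operator maps $Z_{c\sqrt{m-1}}-1$ to $Z_c-1$, so
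$$\|Z_c-1\|_m^2\le e^{(m-1)c^2}-1.$$
Given a sequence length $t\le k$, the likelihood ratio has the law of $Z_{\delta\sqrt t}$. Take $m=1+\ell$, so that $u^{-1/m}\le e$ for $u\ge\epsilon_m$. If $k\delta^2\ell\le1$, Lemma B.1(c) gives
$$\Lambda_k(u)\le2eu\sqrt{2k\delta^2\ell}\le8u\delta\sqrt{k\ell}\qquad(u\ge\epsilon_m).$$

The table follows because $u_k=\epsilon_m$ when $\bar\epsilon=1$, and $u_k\le k\epsilon_m$ when $\bar\epsilon=\epsilon_m$.

### A.3 Proof of Theorem 5.2

**Upper bound.** Each estimate below is a finite sum of expectations of known functions of one initial state or one transition. These functions are bounded in terms of $r_{\max},\gamma,k,M$ alone. Their empirical means therefore have error $O(n^{-1/2})$ uniformly over instances, and it suffices to bound the bias as the rollout length tends to infinity.

By (9), $\mathcal R\le2r_{\max}H\cdot H\epsilon_f$. If $H\bar\epsilon\le1$, then $H_k\bar\epsilon\le\phi$ and $u_k\le u$. Theorem 5.1 and Lemma B.1 then give $\mathcal R\le4r_{\max}H\phi\Lambda(u)$.

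Now suppose $H\bar\epsilon>1$, so that $\phi=1$. The path law $P_j$ of Lemma B.2 can be simulated in two ways.

- Simulate it backward with $\hat q$. The total variation error is at most $H\epsilon_b$.
- Simulate it forward with $\hat p$ and $\pi_D$. By stepwise coupling, the error is at most the expected sum of $e_f$ over the transitions of a true path. By (2), the pair $i$ steps before the end has subprobability law $\gamma^i\,d\otimes\pi_D$. The error is therefore at most $H\epsilon_f$.

Let $\tilde P_j$ be the simulation with the better guarantee, so that $D_{TV}(\tilde P_j,P_j)\le u$. Consider
$$H\big(\mathbb E_{d\otimes\pi_D}\,r+\mathbb E_{\tilde P_j}[(w-1)r]\big),$$
where $r$ is evaluated at the last pair of the path. This is within $2r_{\max}HMu$ of $H\,\mathbb E_{P_j}[wr]$. By Lemma B.2, the latter is within $r_{\max}Hh_\infty(M)$ of $\eta_j$. Optimizing $M$ and using (7) gives
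$$\mathcal R\le r_{\max}H\Lambda(2u)\le2r_{\max}H\Lambda(u).$$

**Lower bound.** Since $\Psi/\phi\le\Lambda(u)$, Lemma B.3 supplies a stopping rule $\tau$ for which $U=\mathbb E_\mu\gamma^\tau$ and $V=\mathbb E_\nu\gamma^\tau$ satisfy
$$U\le u,\qquad|V-U|=\frac{\gamma\Psi}{12\phi}.$$
In particular, $U,V\le2H\epsilon_f/\phi$. Put $\lambda=\phi/H=\min\{1-\gamma,\bar\epsilon\}$ and $\kappa=1-\gamma+\gamma\lambda$, so that $1\le H\kappa\le2$.

We build four instances $I_{\sigma,y}$, indexed by $\sigma,y\in\{\pm1\}$. In each of them $\pi_D=\mu$ and $\pi=\nu$ at all states. Their common state space consists of:

- two trees, with nodes $(\pm,x_{1:t})$ for $t\ge0$;
- one hub;
- two absorbing states with rewards $\pm r_{\max}$.

All other rewards are zero. Instance $I_{\sigma,y}$ starts at the root of tree $\sigma$. A step in the positive tree appends the chosen action to the stored sequence. A step in the negative tree appends an independent draw from $\mu$. If $\tau$ stops on the extended sequence, the step leads to the hub instead. The hub moves with probability $\lambda$ to the absorbing state of sign $y$, and otherwise stays in place.

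Under $\pi_D$, the time of arrival at the hub has the same law in both trees. The hub therefore has occupancy $U/(H\kappa)\le U$ in all four instances. Under $\pi$, its occupancy is $U_\sigma/(H\kappa)\le U_\sigma$, where $U_+=V$ and $U_-=U$.

*Forward model.* Let $\hat p$ be exact except that it leaves the hub for a uniformly random sign. Its error at the hub is $\lambda/2\le\bar\epsilon$. Its mean error under either policy is at most $(\lambda/2)\cdot2H\epsilon_f/\phi=\epsilon_f$.

*Backward model.* Define $\hat q$ as follows.

- At a root, it returns $\bot$.
- At any other tree node, it returns the parent. The action is $x_t$ in the positive tree and is drawn from $\mu$ in the negative tree.
- At an absorbing state, it returns that state with probability $\gamma$ and the hub otherwise, with an action drawn from $\mu$.
- At the hub, it returns the hub and an action drawn from $\mu$ with probability $\gamma(1-\lambda)=1-\kappa$, and $\bot$ otherwise.

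By (2), the first three rules are exact $d$-almost everywhere, and the last has error at most $\kappa$. The mean error is at most $U/H\le\epsilon_b$.

The four instances thus satisfy the assumptions with the same models. The initial law and the part of $\mathcal D$ that starts in a tree depend only on $\sigma$. The rest of $\mathcal D$ depends only on $y$. Hence Lemma B.4 applies. The returns are
$$\eta^{\sigma,y}=y\,r_{\max}H\,\frac{\gamma\lambda}{\kappa}\,U_\sigma .$$
Since $\gamma\lambda/\kappa\ge\gamma\phi/2$,
$$\mathcal R\ge\frac12r_{\max}H\cdot\frac{\gamma\phi}2\cdot|V-U|=\frac{\gamma^2}{48}r_{\max}H\Psi.\qquad∎$$

### A.4 Proof of Corollary 5.1

Write $P=\mu_\infty$, $Q=\nu_\infty$ and $\Delta=\|Q-P\|_1>0$. For $H\epsilon_m\le1$ we have $\Psi=H\epsilon_m\min\{1,\Lambda(H\epsilon_m)\}$, and $\Lambda\le2$. It therefore suffices to show that the supremum of the exponents $\alpha$ with $\Lambda(u)=O(u^\alpha)$ is $1-1/m^*$.

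If $\nu\ll\mu$, the ratio $W={\rm d}Q/{\rm d}P$ satisfies
$$\mathbb E_PW^m=\sum_{t\ge1}(1-\gamma)\gamma^{t-1}\big(\mathbb E_\mu({\rm d}\nu/{\rm d}\mu)^m\big)^t.$$
This is finite for $1\le m<m^*$ and infinite for $m>m^*$. Lemma B.1(c) shows that the supremum is at least $1-1/m^*$. When $m^*=1$, this follows from $\Lambda\le2$.

Conversely, $\Lambda(u)\ge u\Delta$ excludes $\alpha>1$. Suppose $\Lambda(u)\le cu^\alpha$ on $(0,1]$, with $0<\alpha<1$. Every event $E$ satisfies $|Q-P|(E)\le MP(E)+h_\infty(M)$ for all $M$, and hence
$$|Q-P|(E)\le\Lambda(P(E))\le cP(E)^\alpha.$$
Thus $Q\ll P$. Taking $E=\{|W-1|>x\}$ gives $P(E)\le(c/x)^{1/(1-\alpha)}$. So $W$ has finite moments of every order below $1/(1-\alpha)$, which forces $\alpha\le1-1/m^*$.

An estimator that ignores one model is unaffected when that model is replaced by the true kernel. It is therefore subject to Theorem 5.2 with the error parameters of that model set to $1$. In either case, Lemma B.1(b) gives $\Psi\ge H\epsilon_m\Delta/2$. ∎

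### A.5 Proof of Proposition 5.1

Use actions $\{0,1,2\}$ with $\pi_D=(1-\epsilon,\epsilon,0)$ and $\pi=(1-\epsilon,0,\epsilon)$. There are two roots and two hubs, each indexed by a sign. There are also four absorbing states $(c,v)\in\{\pm1\}^2$, with reward $v\,r_{\max}$. All other rewards are zero.

From root $\sigma$, action $1$ leads to hub $-\sigma$ and action $2$ leads to hub $\sigma$. Action $0$ leads to hub $\sigma$ with probability $\epsilon/(1-\epsilon)$, and otherwise stays at the root. Instance $I_{\sigma,y}$ starts at root $\sigma$, and its hub $c$ leads to $(c,yc)$.

A step from the root under $\pi_D$ enters each hub with probability $\epsilon$. Under $\pi$, it enters hub $\sigma$ with probability $2\epsilon$. In both cases the hubs have total occupancy at most $2\epsilon$.

Away from the hubs, the true forward and backward kernels agree across the instances in which a state is visited, and we take the models to be exact there. At a hub, let $\hat p$ average the true kernels over $y$, and let $\hat q$ average them over $\sigma$. Both local errors are $1/2$, so all mean errors are at most $\epsilon$.

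The initial law and the transitions from roots depend only on $\sigma$. The rest of $\mathcal D$ depends only on $y$. Finally,
$$\eta^{\sigma,y}=\sigma y\,r_{\max}H\gamma\cdot\frac{2\gamma\epsilon}{1-\gamma+2\gamma\epsilon},$$
and Lemma B.4 gives the claim. ∎

## B. Useful Lemmas

**Lemma B.1** (Shift Modulus). *Let $\Delta=\|\nu_\infty-\mu_\infty\|_1$.*

*(a) Applying a common kernel to $P$ and $Q$ does not increase $h_{P,Q}$. In particular, $\Lambda_k\le\Lambda$.*

*(b) $\Lambda_k$ is nondecreasing, $\Lambda_k(2u)\le2\Lambda_k(u)$, and $\Lambda_k\le2\min\{1,H_k\epsilon_\pi\}$. For $u\le1$, $\Lambda(u)\ge u\Delta$.*

*(c) If $\nu\ll\mu$, $m>1$ and $W={\rm d}\nu_k/{\rm d}\mu_k$, then $\Lambda_k(u)\le2u^{1-1/m}\|W-1\|_{L^m(\mu_k)}$ for $u>0$.*

*Proof.* (a) We have
$$h_{P,Q}(M)=\sup_{|g|\le1}\{(Q-P)g-M\,P|g|\},$$
and every kernel $J$ satisfies $|Jg|\le J|g|$. Truncating a sequence is a kernel.

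(b) The first two claims follow from (3). Taking $M=0$ and coupling the draws gives the third, since $\mathbb E\min(L,k)=H_k$. For the last, $h_\infty(M)\ge\Delta-M$ gives $Mu+h_\infty(M)\ge u(M+h_\infty(M))\ge u\Delta$.

(c) Use $(x-M)_+\le x^m/M^{m-1}$ with $M=u^{-1/m}\|W-1\|_m$. The claim is immediate if this norm is zero or infinite. ∎

**Lemma B.2** (Backward Path Law). *Define a law $P_j$ on paths ending in a state-action pair as follows. For each $i<j$, with probability $(1-\gamma)\gamma^i$, run $\pi_D$ for $i$ real transitions from $\rho_0$. With probability $\gamma^j$, run it for $j$ real transitions from $d$. Define $Q_j$ in the same way with $\pi$ choosing all actions. Let $w$ be the product of $\varrho$ along the path, clipped to $[1-M,1+M]$. For $j<k$:*

*(a) Drawing $(s,a)\sim d\otimes\pi_D$ and making $j$ backward calls to $q$, stopping at $\bot$, produces $P_j$. The last pair under $Q_j$ has law $d_j\otimes\pi$.*

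*(b) $\|Q_j-wP_j\|_1\le h_k(M)$.*

*(c) From a state $s$, the laws of the backward rollouts with $j$ calls to $q$ and to $\hat q$ are within total variation $b(s)$.*

*Proof.* (a) Apply (2) once for each call. Each generated pair contributes a factor $\gamma$ and a real transition, while $\bot$ contributes $(1-\gamma)\rho_0$. The second claim is the expansion
$$d_j=(1-\gamma)\sum_{i<j}\gamma^i\rho_0T_\pi^i+\gamma^jdT_\pi^j.$$

(b) The two laws differ only in their action factors. The unclipped product $W$ is therefore the density of the part of $Q_j$ that is absolutely continuous with respect to $P_j$. It follows that
$$\|Q_j-wP_j\|_1=\mathbb E_{P_j}(|W-1|-M)_++\|Q_j^{\rm sing}\|_1=h_{P_j,Q_j}(M).$$
Given a sequence from $\mu_k$ or $\nu_k$, keep its first $i+1=\min(L,j+1)$ entries. Start from $\rho_0$ if $i<j$ and from $d$ if $i=j$. Turn the entries into actions with $K$, and draw the transitions from $p$. This kernel maps $(\mu_k,\nu_k)$ to $(P_j,Q_j)$, so Lemma B.1(a) applies.

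(c) Couple the calls maximally until they first differ. The probability of a first difference at call $i+1$ is at most $G^ie_b(s)$. Sum over $i<j$. ∎

The modulus $\Lambda$ is defined on completed sequences, whereas an MDP must choose each transition without knowing the future. The next lemma shows that this restriction costs only a constant factor.

**Lemma B.3** (Stopping Rule). *Let $0<u\le1$ and $0\le g\le\gamma\Lambda(u)/12$. There is a randomized stopping time $\tau\in\{1,2,\dots,\infty\}$ for independent draws $x_1,x_2,\dots$ such that*
$$\mathbb E_\mu\gamma^\tau\le u,\qquad|\mathbb E_\nu\gamma^\tau-\mathbb E_\mu\gamma^\tau|=g.$$
*Its probability of stopping at time $t$, if it has not yet stopped, is a function of $x_{1:t}$.*

*Proof.* If $\Lambda(u)=0$, take $\tau=\infty$. Otherwise put $M=\Lambda(u)/(2u)$. Definition (3) gives $h_\infty(M)\ge\Lambda(u)/2$, and Lemma B.1(b) gives $\Delta\le2M$.

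Write $\mu^t,\nu^t$ for the product densities relative to $(\mu+\nu)^{\otimes t}$. Let $\tau_0$ be the first $t\ge1$ with $|\nu^t-\mu^t|>M\mu^t$, and set
$$\alpha=\sum_{t\ge1}\gamma^{t-1}\int_{\tau_0=t}\mu^t,\qquad\beta=\sum_{t\ge1}\gamma^{t-1}\int_{\tau_0=t}|\nu^t-\mu^t|.$$
Then $\beta\ge M\alpha$. For $l\ge t$, the product structure and the triangle inequality give
$$\int_{\tau_0=t}|\nu^l-\mu^l|\le\int_{\tau_0=t}|\nu^t-\mu^t|+\|\nu^{l-t}-\mu^{l-t}\|_1\int_{\tau_0=t}\mu^t.$$
Multiply by $(1-\gamma)\gamma^{l-1}$ and sum over $l\ge t\ge1$. The integrand defining $h_\infty(M)$ vanishes unless $\tau_0\le L$, so
$$\Lambda(u)/2\le h_\infty(M)\le\beta+\gamma\Delta\alpha\le3\beta.$$

One of the two signs of $\nu^{\tau_0}-\mu^{\tau_0}$ accounts for at least half of $\beta$. When that sign occurs, stop at $\tau_0$ with probability $c=\min\{1,u/\alpha\}$, taking $c=1$ if $\alpha=0$. In all other cases, never stop. Then $\mathbb E_\mu\gamma^\tau\le c\alpha\le u$, and
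$$|\mathbb E_\nu\gamma^\tau-\mathbb E_\mu\gamma^\tau|\ge\frac{\gamma c\beta}2\ge\frac\gamma2\min\{\beta,Mu\}\ge\frac{\gamma\Lambda(u)}{12}.$$
Both expectations are linear in $c$, so lowering $c$ gives the value $g$. ∎

**Lemma B.4** (Hidden Signs). *Let $I_{\sigma,y}$, for $\sigma,y\in\{\pm1\}$, be instances with the same spaces, reward, policies and learned kernels. If $\sum\sigma y\,\rho_0^{\sigma,y}=0$ and $\sum\sigma y\,\mathcal D^{\sigma,y}=0$, then*
$$\mathcal R\ge\frac14\Big|\sum\sigma y\,\eta^{\sigma,y}\Big|.$$

*Proof.* Fix $n$ and $\theta\in\{\pm1\}$, and draw independent uniform signs $\sigma_1,\dots,\sigma_N$. Form an MDP on $\{1,\dots,N\}\times\mathcal S$ that draws a uniform label $z$, keeps it forever, and follows $I_{\sigma_z,\theta\sigma_z}$. The policies and learned kernels act within each copy. The true backward kernel is that of the current copy, and mean errors are averages over copies. This is therefore an instance. The description given to the estimator depends neither on $\theta$ nor on the signs.

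The labels of the $2n$ samples are independent, uniform, and independent of the signs. They are distinct with probability at least $1-2n^2/N$. Condition on distinct labels and average over the signs. The samples are then independent, with laws $\frac12\sum_\sigma\rho_0^{\sigma,\theta\sigma}$ or $\frac12\sum_\sigma\mathcal D^{\sigma,\theta\sigma}$. By hypothesis these do not depend on $\theta$. The two data laws are therefore within total variation $2n^2/N$.

The return has mean $\bar\eta_\theta=\frac12\sum_\sigma\eta^{\sigma,\theta\sigma}$ and standard deviation at most $r_{\max}H/\sqrt N$. Integrate the inequality
$$|\hat\eta-\bar\eta_+|+|\hat\eta-\bar\eta_-|\ge|\bar\eta_+-\bar\eta_-|$$
against the common part of the two data laws. It follows that every estimator has worst-case error at least
$$\frac12|\bar\eta_+-\bar\eta_-|\Big(1-\frac{2n^2}N\Big)-\frac{r_{\max}H}{\sqrt N}.$$
Let $N\to\infty$, and note that $\bar\eta_+-\bar\eta_-=\frac12\sum\sigma y\,\eta^{\sigma,y}$. ∎
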